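\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\title{A short proof of exact recovery in multilayer hypergraphs by semidefinite programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alaluusua, Avrachenkov, Vinay Kumar and Leskel\"a proved that a semidefinite program (SDP) recovers the two communities of a multilayer hypergraph stochastic block model from its aggregate similarity matrix whenever an explicit quantity $I$ exceeds one. Their proof rests on a sharp spectral norm estimate for sparse random hypergraphs. We prove the full theorem without that estimate. Sorting the nodes of each hyperedge splits the similarity matrix into a few matrices with independent entries, and the Chernoff inequality for the outer products of their columns gives all the concentration required. The proof is elementary and assumes no result from random matrix theory.

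\vspace{12pt}\noindent\textbf{Keywords:} hypergraph SBM, exact recovery, semidefinite programming, matrix Chernoff inequality

\noindent\textbf{MSC2020:} 05C65, 05C80, 60B20, 62H30, 90C22
\end{abstract}

\section{Introduction}

Group interactions of several kinds form a multilayer hypergraph, with one layer for each kind. Often only a summary is recorded, namely how many interactions each pair of nodes has shared. Alaluusua, Avrachenkov, Vinay Kumar and Leskel\"a \cite{AAKL} gave a condition under which an SDP finds two hidden communities from this summary without a single error. The purpose of this paper is to give a simpler proof of their theorem.

Their model is the following. Fix a number of layers $M\ge1$, hyperedge sizes $d_1,\dots,d_M\ge2$, and positive constants
\[
 \alpha^{(m)}_{(r,d_m-r)}=\alpha^{(m)}_{(d_m-r,r)},\qquad 1\le m\le M,\quad 0\le r\le d_m .
\]
For even $N$, draw the community labels $\sigma$ uniformly from $\{x\in\{\pm1\}^N:\one^Tx=0\}$. Given $\sigma$, draw independent Bernoulli variables $A^{(m)}_e$, one for each layer $m$ and each set $e\subset[N]$ of size $d_m$. If $e$ has $r$ nodes labelled $-1$, then
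\begin{equation}\label{eq:regime}
 \PP\big(A^{(m)}_e=1\mid\sigma\big)=\frac{\alpha^{(m)}_{(r,d_m-r)}\log N}{\binom{N-1}{d_m-1}}\wedge1 .
\end{equation}
This is the symmetric multilayer hypergraph stochastic block model (HSBM). One observes only the \emph{aggregate similarity matrix} $W$, given by $W_{ii}=0$ and
\[
 W_{ij}=\sum_{m=1}^M\ \sum_{e\ni i,j}A^{(m)}_e,\qquad i\ne j .
\]
An estimate $\hat\sigma$ achieves \emph{exact recovery} if $\PP(\hat\sigma\in\{\sigma,-\sigma\})\to1$ as $N\to\infty$.

The hard part of the analysis is to control the spectral norm $\|W-\E W\|_2$. The existing proofs show that it is $O(\sqrt{\log N})$. However, it is only ever compared with a margin of order $\log N$, so a bound of $o(\log N)$ is enough. We show that this weaker bound has a short direct proof.

Section~\ref{sec:related} compares our argument with earlier ones, and Section~\ref{sec:main} recalls the algorithm and the theorem. The whole proof is in Section~\ref{sec:analysis}, and Section~\ref{sec:conclusions} comments on its scope.

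\section{Related work}\label{sec:related}

For graphs, Abbe, Bandeira and Hall \cite{ABH} analysed the SDP through a dual certificate and the matrix Bernstein inequality, which left a gap to the recovery threshold. The gap was closed by Hajek, Wu and Xu \cite{HWX}, using Seginer's theorem \cite{Seginer}, and by Bandeira \cite{Bandeira}, using the norm bounds of Bandeira and van Handel \cite{BvH}.

For the HSBM, introduced in \cite{GD}, the development was similar. Kim, Bandeira and Goemans \cite{KBG} obtained a suboptimal condition from the matrix Bernstein inequality and conjectured the sharp one, which Gaudio and Joshi \cite{GJ} then proved. The theorem of \cite{AAKL} extends this to several layers, which may be non-uniform, inhomogeneous and disassortative. Its proof quotes a norm bound of Lee, Kim and Chung \cite{LKC}, obtained by the combinatorial method of Friedman, Kahn and Szemer\'edi \cite{FKS}. Wang \cite{Wang} studies spectral algorithms in a related non-uniform model.

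The simplest earlier route that we know, and the one closest to ours, is to apply \cite[Theorem~5]{GJ} to each layer. Gaudio and Joshi symmetrize a $d$-uniform hypergraph with random signs, couple it with one in which all hyperedge probabilities are equal, and add up $d(d-1)$ independent copies. They rearrange the sum into $d(d-1)$ matrices with independent entries and bound each by \cite[Theorem~5]{HWX}, and thus by Seginer's theorem. Our proof differs in three ways.
\begin{enumerate}
\item We use no sharp norm bound. The Chernoff inequality, which we prove in full, takes its place. This is the main simplification.
\item We keep the idea from \cite{GJ} of passing to matrices with independent entries, but obtain them from a deterministic identity for $W$ itself. No symmetrization, coupling or independent copies are needed.
\item We use the certificate of \cite{ABH,HWX,KBG}, but test it only on vectors orthogonal to $\one$. The assortative and disassortative cases then become one case.
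\end{enumerate}

The tools themselves are not new. The matrix Chernoff inequality and its proof from the Golden--Thompson inequality \cite{Golden,Thompson} are due to Ahlswede and Winter \cite{AW}; see Tropp \cite{Tropp} for a stronger form. Bounding a norm through the outer products of independent rows or columns is a standard device \cite{Rudelson,Vershynin}. In particular, Fernandez and Zhu \cite[Proposition~3.5]{FZ} apply the matrix Chernoff inequality to truncated columns, as we do, for random geometric graphs. At logarithmic degree their bound contains a term of order $\log N$. What we add is the observation that the Poisson-type tail of the inequality yields $o(\log N)$ in our setting, and therefore the sharp recovery condition. The scalar estimate in Section~\ref{sec:lower} is the calculation of \cite{AAKL,GJ}, which we include for completeness.

\section{Algorithm and main results}\label{sec:main}

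Write $\langle B,C\rangle=\tr(B^TC)$. Algorithm~\ref{alg:sdp} relaxes the problem of maximizing $s\,x^TWx$ over balanced vectors $x\in\{\pm1\}^N$. The sign $s$ specifies whether similarity is expected to be higher within the communities or between them.

\begin{algorithm}[ht]
\caption{The SDP estimator of \cite{AAKL,KBG}}\label{alg:sdp}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\begin{algorithmic}[1]
\Require The matrix $W$ and a sign $s\in\{\pm1\}$.
\State Find a solution $X^*$ of
\begin{equation}\label{eq:sdp}
 \max\ s\langle W,X\rangle\quad\text{subject to}\quad X\succeq0,\quad \one^TX\one=0,\quad X_{ii}=1\ \ (i\in[N]).
\end{equation}
\State Return $\hat\sigma=\sgn(v)$, where $v$ is a leading eigenvector of $X^*$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
In \cite{AAKL} the balance constraint is printed as a sum over $i\le j$, which would make the program infeasible. The intended sum is over all $i,j$, as in \eqref{eq:sdp}. This is the constraint of \cite{GJ,KBG}, and the one for which the certificate in \cite{AAKL} is built.
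\end{remark}

The recovery condition is expressed through the function
\begin{equation}\label{eq:psi}
 \psi(x)=\sum_{m=1}^M\sum_{r=0}^{d_m-1}2^{-(d_m-1)}\binom{d_m-1}{r}\alpha^{(m)}_{(r,d_m-r)}\Big(1-\ee^{-x(d_m-1-2r)}\Big).
\end{equation}
The \emph{assortativity} and the \emph{information quantity} of \cite{AAKL} are
\[
 \xi=\psi'(0)\qquad\text{and}\qquad I=\sup_{x\in\R}\psi(x).
\]

\begin{theorem}[{\cite[Theorem~1]{AAKL}}]\label{thm:main}
In the symmetric multilayer HSBM, suppose that $I>1$. Then $\xi\neq0$, and Algorithm~\ref{alg:sdp} with inputs $W$ and $s=\sgn(\xi)$ achieves exact recovery.
\end{theorem}

\section{Analysis of the algorithm}\label{sec:analysis}

Let $D$ be the diagonal matrix with entries
\[
 D_{ii}=s\sum_jW_{ij}\sigma_i\sigma_j .
\]
Section~\ref{sec:sdp} reduces the theorem to a comparison between $\|W-\E W\|_2$ and $\min_iD_{ii}$. These two quantities are estimated in Sections~\ref{sec:upper} and~\ref{sec:lower} and compared in Section~\ref{sec:proof}.

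From now on all probabilities and expectations are conditional on $\sigma$, and no bound depends on its value. We take $N$ sufficiently large, so that in particular the minimum in \eqref{eq:regime} can be dropped. Since $\binom{N-2}{d_m-2}/\binom{N-1}{d_m-1}=\frac{d_m-1}{N-1}$, there is a constant $c\ge1$ such that
\begin{equation}\label{eq:mean}
 \E W_{ij}\le\frac{\mu}{N}\quad\text{for all }i,j,\qquad\text{where }\mu=c\log N .
\end{equation}

\subsection{SDP analysis}\label{sec:sdp}

By the symmetry of the model, for $i\ne j$ the mean $\E W_{ij}$ depends only on whether $\sigma_i=\sigma_j$. Let $w_{\rm in}$ be its value when the labels agree.

\begin{lemma}\label{lem:sdp}
If $\min_iD_{ii}>\|W-\E W\|_2+w_{\rm in}$, then $\sigma\sigma^T$ is the only solution of \eqref{eq:sdp}.
\end{lemma}

\begin{proof}
Put $S=D-sW$, so that $S\sigma=0$. The matrix $\E W+w_{\rm in}\Id$ is a linear combination of $\one\one^T$ and $\sigma\sigma^T$. Hence every nonzero $y$ orthogonal to both $\one$ and $\sigma$ satisfies $(\E W)y=-w_{\rm in}y$, and
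\[
 y^TSy\ge\Big(\min_iD_{ii}-\|W-\E W\|_2-w_{\rm in}\Big)\|y\|_2^2>0 .
\]
The matrix $\sigma\sigma^T$ is feasible. Any feasible $X$ can be written as $\sum_kx_kx_k^T$, and $\one^TX\one=0$ forces $x_k\perp\one$. Thus $x_k=a_k\sigma+y_k$ with $y_k\perp\one,\sigma$. As $X$ has unit diagonal, $\langle D,X\rangle=\tr D=s\langle W,\sigma\sigma^T\rangle$, and so
\[
 s\langle W,\sigma\sigma^T\rangle-s\langle W,X\rangle=\langle S,X\rangle=\sum_ky_k^TSy_k\ge0 .
\]
Equality requires all $y_k$ to vanish. Then $X$ is a multiple of $\sigma\sigma^T$ with unit diagonal, so $X=\sigma\sigma^T$.
\end{proof}

\subsection{Upper bound on \texorpdfstring{$\|W-\E W\|_2$}{the spectral norm}}\label{sec:upper}

We need the following textbook form of the Chernoff inequality \cite{AW,Tropp}. Readers who know it may skip to Lemma~\ref{lem:norm}.

\begin{lemma}\label{lem:chernoff}
Let $R,\nu>0$, and let $z_1,\dots,z_\ell$ be independent random vectors in $\R^n$ with $\|z_j\|_2^2\le R$ and $\sum_j\|\E z_jz_j^T\|_2\le\nu$. Then for $t\ge\nu$,
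\[
 \PP\Big(\Big\|\sum_jz_jz_j^T\Big\|_2\ge t\Big)\le n\Big(\frac{\ee\nu}{t}\Big)^{t/R}.
\]
In particular (take $n=R=1$), a sum of independent Bernoulli variables with total mean at most $\nu$ is at least $t$ with probability at most $(\ee\nu/t)^t$.
\end{lemma}

\begin{proof}
We first check the Golden--Thompson inequality
\begin{equation}\label{eq:GT}
 \tr\ee^{H+P}\le\tr(\ee^H\ee^P)
\end{equation}
in the easy case where $H\succeq0$ and $P=avv^T$, with $a\ge0$ and $\|v\|_2=1$. Expand $(H+P)^q$ into products. A product with $r\ge1$ factors $P$ has trace $a^r\prod_{i=1}^rv^TH^{q_i}v$, for some integers $q_i\ge0$ with sum $q-r$. The numbers $v^TH^uv$, $u=0,1,\dots$, are the moments of a probability distribution on $[0,\infty)$. By H\"older's inequality, the trace is therefore at most $a^rv^TH^{q-r}v=\tr(H^{q-r}P^r)$. Hence $\tr(H+P)^q\le\sum_{r=0}^q\binom qr\tr(H^{q-r}P^r)$. Dividing by $q!$ and summing over $q$ gives \eqref{eq:GT}.

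Now rescale so that $R=1$. Put $\theta=\log(t/\nu)\ge0$, $\nu_j=\|\E z_jz_j^T\|_2$ and $H_j=\theta\sum_{i\le j}z_iz_i^T$. Since $\ee^{\theta x}\le1+\ee^\theta x$ on $[0,1]$, we have $\E\,\ee^{\theta z_jz_j^T}\preceq(1+\ee^\theta\nu_j)\Id$. By \eqref{eq:GT} and independence,
\[
 \E\tr\ee^{H_j}\le(1+\ee^\theta\nu_j)\,\E\tr\ee^{H_{j-1}} .
\]
Iterating gives $\E\tr\ee^{H_\ell}\le n\exp(\ee^\theta\nu)=n\ee^t$. On the event in question $\tr\ee^{H_\ell}\ge\ee^{\theta t}=(t/\nu)^t$, and Markov's inequality completes the proof.
\end{proof}

The next lemma replaces the sharp norm bounds of \cite{GJ,LKC}.

\begin{lemma}\label{lem:norm}
For every fixed $\epsilon>0$ and $k\ge8$,
\[
 \PP\big(\|W-\E W\|_2>\epsilon\log N\big)=O(N^{3-k}).
\]
\end{lemma}

\begin{proof}
\emph{Splitting $W$.} Let $d=\max_md_m$. For distinct $a,b\in[d]$, let $Y^{ab}_{ij}$ count the hyperedges present, over all layers, whose $a$-th smallest node is $i$ and whose $b$-th smallest node is $j$. Then
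\[
 W=\sum_{a\ne b}Y^{ab}.
\]
Fix one summand $Y=Y^{ab}$, and put $Z=Y-\E Y$ and $\delta=\epsilon/(cd^2)$. By the triangle inequality and a union bound, it suffices to prove that $\PP(\|Z\|_2\ge\delta\mu)=O(N^{3-k})$.

Each variable $A_e^{(m)}$ occurs in at most one entry of $Y$, so the entries of $Y$ are independent. Consequently the columns $z_1,\dots,z_N$ of $Z$ are independent, and $\E z_jz_j^T$ is diagonal with entries $\Var Y_{ij}\le\E Y_{ij}\le\E W_{ij}$. By \eqref{eq:mean},
\begin{equation}\label{eq:cov}
 \sum_j\|\E z_jz_j^T\|_2\le\mu .
\end{equation}

\emph{Bounding the columns.} Every entry and every column sum of $Y$ is a sum of independent Bernoulli variables. The scalar case of Lemma~\ref{lem:chernoff}, together with $k>\ee^2$ and $\mu\ge\log N$, gives
\[
 \PP(Y_{ij}\ge k)\le(\mu/N)^k,\qquad
 \PP\Big(\sum_iY_{ij}\ge k\mu\Big)\le(\ee/k)^{k\mu}\le N^{-k}.
\]
With probability $1-O(N^{3-k})$ none of these $N^2+N$ events occurs, and then
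\begin{equation}\label{eq:columns}
 \|z_j\|_2^2\le\sum_iY_{ij}^2+\sum_i(\E Y_{ij})^2\le k^2\mu+\frac{\mu^2}{N}\le 2k^2\mu\qquad\text{for all }j.
\end{equation}

\emph{Bounding the norm.} Put $R=2k^2\mu$. Let $\tilde z_j=z_j$ if $\|z_j\|_2^2\le R$, and $\tilde z_j=0$ otherwise. These vectors are independent, and they also satisfy \eqref{eq:cov}, because $0\preceq\tilde z_j\tilde z_j^T\preceq z_jz_j^T$. When \eqref{eq:columns} holds, $\|Z\|_2^2=\|ZZ^T\|_2=\|\sum_j\tilde z_j\tilde z_j^T\|_2$. Lemma~\ref{lem:chernoff} with $\nu=\mu$ and $t=\delta^2\mu^2$ now yields
\begin{equation}\label{eq:key}
 \PP(\|Z\|_2\ge\delta\mu)\le O(N^{3-k})+N\Big(\frac{\ee}{\delta^2\mu}\Big)^{\delta^2\mu/(2k^2)} .
\end{equation}
In the last term the exponent is a fixed positive multiple of $\log N$ and the base tends to zero. That term therefore decays faster than every power of $N$.
\end{proof}

\begin{remark}
Applied directly to $W-\E W$, the matrix Bernstein inequality gives a bound $C\log N$ whose constant cannot be made small. Squaring helps because $\E ZZ^T$ has norm $O(\log N)$, whereas the level to be excluded is of order $\log^2N$. Their ratio is the vanishing base in \eqref{eq:key}, and it absorbs the dimension factor $N$ however small $\delta$ is.
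\end{remark}

\subsection{Lower bound on \texorpdfstring{$D_{ii}$}{the diagonal}}\label{sec:lower}

\begin{lemma}\label{lem:diag}
For every fixed $s\in\{\pm1\}$ and $\lambda,\epsilon>0$,
\[
 \PP\Big(\min_iD_{ii}\le\epsilon\log N\Big)\le N^{1+\lambda\epsilon-\psi(s\lambda)+o(1)}.
\]
\end{lemma}

\begin{proof}
Fix $i$. For $0\le r\le d_m-1$, the number of sets $e\ni i$ of size $d_m$ with exactly $r$ nodes labelled $-\sigma_i$ is
\[
 n_{m,r}=\binom{N/2}{r}\binom{N/2-1}{d_m-1-r}=(1+o(1))\,2^{-(d_m-1)}\binom{d_m-1}{r}\binom{N-1}{d_m-1}.
\]
By the symmetry of the parameters, each of them is present in layer $m$ with probability $p_{m,r}=\alpha^{(m)}_{(r,d_m-r)}\log N/\binom{N-1}{d_m-1}$. If present, it contributes $s(d_m-1-2r)$ to $D_{ii}$. Independence, the inequality $1-u\le\ee^{-u}$ and \eqref{eq:psi} give
\[
 \E\,\ee^{-\lambda D_{ii}}=\prod_{m,r}\Big(1-p_{m,r}\big(1-\ee^{-s\lambda(d_m-1-2r)}\big)\Big)^{n_{m,r}}\le N^{-\psi(s\lambda)+o(1)},
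\]
uniformly in $i$. The claim follows from Markov's inequality and a union bound over $i$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Choose $x$ with $\psi(x)>1$. Applying $1-\ee^{-u}\le u$ to each term of \eqref{eq:psi} shows that $\psi(x)\le\xi x$. Hence $\xi x>0$, so $\xi\ne0$ and $x=s\lambda$ with $s=\sgn(\xi)$ and $\lambda>0$.

Choose $\epsilon>0$ with $2\lambda\epsilon<\psi(x)-1$. By Lemma~\ref{lem:diag} (with $2\epsilon$ in place of $\epsilon$) and Lemma~\ref{lem:norm} (with $k=8$), with probability $1-o(1)$ we have
\[
 \min_iD_{ii}>2\epsilon\log N\qquad\text{and}\qquad\|W-\E W\|_2\le\epsilon\log N .
\]
Also $w_{\rm in}\le\mu/N\le\epsilon\log N$ by \eqref{eq:mean}. Lemma~\ref{lem:sdp} then gives $X^*=\sigma\sigma^T$. The leading eigenvectors of this matrix are the nonzero multiples of $\sigma$, so $\hat\sigma=\pm\sigma$. Since the estimates are uniform in $\sigma$, the conclusion also holds unconditionally. \qed

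\section{Conclusions}\label{sec:conclusions}

We have derived the recovery condition $I>1$ of \cite{AAKL}, for all layer sizes and both signs of the assortativity, from linear algebra and Chernoff bounds alone. Three comments describe the scope of the argument.
\begin{itemize}
\item Taking $\psi(x)$ close to $I$, $\epsilon$ small and $k$ large in Section~\ref{sec:proof} bounds the failure probability by $N^{1-I+o(1)}$.
\item Lemma~\ref{lem:norm} uses only the independence of the hyperedges, the bound $d$ on their sizes, and \eqref{eq:mean}. It therefore also applies to asymmetric models, to more communities, and to a growing number of layers, as long as $c$ and $d$ stay fixed.
\item The argument does not recover the estimate $\|W-\E W\|_2=O(\sqrt{\log N})$ of \cite{GJ,LKC}. Theorem~\ref{thm:main} does not need it, but it remains useful for finer questions, such as letting $I$ tend to one with $N$.
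\end{itemize}

\end{document}
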